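# THE WORST-CASE STRENGTH OF LIFTED COVER INEQUALITIES FOR THE COMPLEMENTARITY KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

We determine how closely lifted cover inequalities approximate the complementarity knapsack polytope, under the usual normalization in which the variables lie in $[0,1]$ and no weight exceeds the capacity. The LP relaxation with one constraint for each special ordered set has worst-case ratio $5/4$. Fundamental complementarity inequalities and the two original families of facets derived from them do not lower this ratio. We prove that adding all lifted cover inequalities lowers it to exactly $2-\sqrt3/2\approx1.134$. One known family with closed-form coefficients already attains this constant, so no other way of lifting covers does better in the worst case. The constant does not change when the known pack inequalities are added. For a given objective, a linear number of cuts that come within $\epsilon$ of the constant can be found in time polynomial in the input size and $1/\epsilon$.

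*MSC subject classification.* Primary: 90C10, 90C33.
*Key words.* Knapsack problem, complementarity, lifting, closure, worst-case ratio.

## 1. Introduction.

Let $M=\{1,\dots,m\}$, let $N_i=\{1,\dots,n_i\}$ for $i\in M$, and let $I$ be the set of the $d$ pairs $ij$ with $i\in M$ and $j\in N_i$. The complementarity knapsack problem asks for the maximum of $cx$ over the set $S$ of solutions of

$$\sum_{ij\in I}a_{ij}x_{ij}\le b,\tag{1}$$

$$x_{ij}x_{ij'}=0,\qquad j,j'\in N_i,\ j\ne j',\ i\in M,\tag{2}$$

$$0\le x_{ij}\le1,\qquad ij\in I.\tag{3}$$

We call $ij$ an *item* of *set* $i$, and $a_{ij}$ its *weight*. The complementarity knapsack polytope is $PS=\operatorname{conv}(S)$. Its basic relaxation $R$ is given by (1), (3), and

$$\sum_{j\in N_i}x_{ij}\le1,\qquad i\in M.\tag{4}$$

The problem goes back to Ibaraki et al. (1978), and Ibaraki (1980) gave approximation algorithms for it. De Farias, Johnson, and Nemhauser (2002) carried covers and lifting over to $PS$. They introduced the fundamental complementarity inequalities (FCIs) and lifted them to two families of facets. De Farias, Kozyreff, and Zhao (2014) generalized both families and tested them in branch-and-cut. Del Pia, Linderoth, and Zhu (2022) proved that separating the generalized families is NP-complete. They also derived three families of inequalities from packs, which include facets that the lifting procedure cannot produce.

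Since lifting covers does not give all of $PS$, we ask how much of it can be missed. The *ratio* of a relaxation $Q$, with $PS\subseteq Q\subseteq R$, is the least $t$ such that $Q\subseteq t\,PS$. Because $PS$ is down-monotone, this is also the largest value of

$$\max\{cx:x\in Q\}\,/\,\max\{cx:x\in PS\}$$

over nonzero $c\ge0$. This way of comparing families of cuts follows Goemans (1995); see Bodur et al. (2018) for packing problems. We know of no earlier worst-case analysis of lifted cover inequalities for $PS$.

We make one assumption throughout.

**Assumption 1.** *$b>0$ and $0\le a_{ij}\le b$ for all $ij\in I$.*

The bound $a_{ij}\le b$ is the normalization of de Farias et al. (2002). It is obtained by tightening the upper bounds and rescaling the variables.

Let $LC$ consist of the points of $R$ that satisfy all lifted cover inequalities. Let $TC$ consist of those that satisfy the first family of de Farias et al. (2014), which we call *truncated cover inequalities*. Both families are defined in §2, and $PS\subseteq LC\subseteq TC\subseteq R$. Our main result is the following.

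**Theorem 1.** *Let $\rho=2-\sqrt3/2$. Under Assumption 1, $TC\subseteq\rho\,PS$. Conversely, there are instances satisfying Assumption 1, with three sets of two items each, in which the ratio of $LC$ is arbitrarily close to $\rho$.*

Section 2 proves the lower bound and shows that it survives the pack inequalities. Section 3 develops the estimates on which the upper bound rests. It also shows that the worst-case ratio of $R$ is $5/4$, with or without the FCIs and the two original families of facets. Section 4 proves the upper bound. Section 5 gives consequences for cut generation and for problems with several knapsack constraints.

We write $v^+=\max\{v,0\}$, and $a(T)=\sum_{ij\in T}a_{ij}$ for a collection $T$ of items. We use the same notation for other vectors. From now on (1) is scaled so that $b=1$.

## 2. Lifted cover inequalities and the lower bound.

A *selection* is a collection of items from distinct sets. It is a *cover* if its weight exceeds 1, and a *pack* otherwise.

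**Definition 1.** An inequality $\alpha x\le1$ is a *lifted cover inequality* if it is valid for $PS$ and there is a cover $C$ with $\alpha_{ij}=a_{ij}$ for all $ij\in C$. □

The definition allows simultaneous lifting as well as sequential lifting in any order. By Theorem 3 of de Farias et al. (2002), it also includes the nontrivial facets obtained by sequential lifting from variables fixed at positive values.

The simplest examples are the FCIs. If $C$ is a cover, $rj\in C$, and $a(C-rj)+a_{rj'}<1$, the corresponding FCI is

$$\sum_{ik\in C}a_{ik}x_{ik}+\bigl(1-a(C-rj)\bigr)x_{rj'}\le1.\tag{5}$$

The next family is that of de Farias et al. (2014, Theorem 3), in different notation.

**Definition 2.** Let $C$ be a cover and $\nu=a(C)-1$. Let $q_i$ be the weight of the item of $C$ in set $i$, or 0 if there is none. The *truncated cover inequality* of $C$ is

$$\sum_{ij\in I}\min\bigl\{q_i,\max\{a_{ij},q_i-\nu\}\bigr\}\,x_{ij}\le1.\qquad\square\tag{6}$$

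To see that (6) is valid, let $x\in S$. If some positive variable has $a_{ij}<q_i-\nu$, the left side is at most $\sum_iq_i-\nu=1$. Otherwise it is at most $ax$. Hence (6) is a lifted cover inequality.

**Proposition 1.** *Let $h=\sqrt3-1$ and $0<\epsilon\le1/100$. Take three sets of two items, with $a_{i1}=h$ and $a_{i2}=\epsilon$. Then the ratio of $LC$ is at least $\rho/(1+3\epsilon)$.*

**Proof.** For $i=1,2,3$ let $\hat x_{i1}=1/(3h)$ and $\hat x_{i2}=v$, where $v=1-1/(3h)<0.55$. The point $\bar x=\hat x/(1+3\epsilon)$ lies in $R$. We show that it lies in $LC$.

Let $\alpha x\le1$ be a lifted cover inequality. Every cover contains two items of weight $h$, so we may assume $\alpha_{11}=\alpha_{21}=h$. Put $\gamma=\alpha_{31}^+/h$. We evaluate the inequality at the following points of $S$, in which unlisted variables are zero.

- The point $x_{31}=1$, $x_{11}=(1-h)/h$ gives $\gamma\le1$.
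- The point $x_{32}=x_{11}=1$, $x_{21}=(1-h-\epsilon)/h$ gives $\alpha_{32}\le\epsilon$.
- The two points $x_{12}=x_{21}=1$, $x_{31}\in\{0,(1-h-\epsilon)/h\}$ give $\alpha_{12}\le(1-\gamma)(1-h)+\epsilon$. By symmetry, the same bound holds for $\alpha_{22}$.

Since $2v(1-h)<1/3$,

$$\alpha\hat x\le\frac{2+\gamma}{3}+2v(1-h)(1-\gamma)+3\epsilon\le1+3\epsilon .$$

Thus $\bar x\in LC$.

Now let $c_{i1}=h$ and $c_{i2}=1-h$. If exactly $k$ of the variables $x_{i2}$ are positive in $x\in S$, then

$$cx\le\min\{1,(3-k)h\}+k(1-h)\le2-h .$$

On the other hand, $c\hat x=1+3v(1-h)=(15-7\sqrt3)/2=\rho\,(2-h)$. □

**Corollary 1.** *Proposition 1 remains true if $LC$ is strengthened by the three families of pack inequalities of Del Pia et al. (2022, Theorems 5–7).*

**Proof.** The third family requires a set with a single item, so it is empty here. Let $P$ be a pack with $k\ge1$ items, belonging to the sets in $M_P$, and with slack $\sigma=1-a(P)>0$. In this instance the first family reads

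$$\sum_{i\in M_P}\sum_{j\in N_i}a_{ij}x_{ij}+\sigma\sum_{ij\in P}x_{ij}\le1+(k-1)\sigma.\tag{7}$$

At $\bar x$ the left side is at most $k(1/3+0.55\sigma)$. So (7) holds, and its slack exceeds $0.1$ when $k\le2$.

The second family requires $k\ge2$ and an item $i2\in P$. It is obtained from (7) by replacing $k$ with $k-1$ and giving each $x_{ij}$ of that set $i$ the coefficient $\epsilon\max\{1,a_{ij}/(\epsilon+\sigma)\}$. Since $\sigma\ge1-h-2\epsilon$, these coefficients are at most $3\epsilon<0.1$. The same estimate shows that $\bar x$ satisfies this family too. □

## 3. Blocked sets and the ratio of the LP relaxation.

Fix $\beta>0$ and a nonzero $c\ge0$, scaled so that $\max\{cx:x\in S\}=\beta$. To establish the ratio $1+1/\beta$ for a relaxation, we must show that $cx\le\beta+1$ on it.

Add to each set a *dummy* item $i0$ with $a_{i0}=c_{i0}=0$, so that a selection has exactly one item in every set. For $x\in R$ put $x_{i0}=1-\sum_{j\in N_i}x_{ij}\ge0$. Let

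$$\lambda=\min\Bigl\{\frac{\beta+1-c(Q)}{1-a(Q)}:\ Q\text{ a selection with }a(Q)<1\Bigr\},$$

and let $P$ attain the minimum. Put $s=1-a(P)>0$ and $g=c-\lambda a$. Let $p_i$ be the weight and $u_i$ the $g$-value of the item of $P$ in set $i$, and let $U=\sum_iu_i$. From the choice of $\lambda$ and the optimality of $\beta$ we obtain

$$\lambda+U=\beta+1,\qquad\lambda s\ge1,\tag{8}$$

$$g(Q)\le U\quad\text{for every pack }Q,\tag{9}$$

$$gx\le U-1+\lambda(1-ax)\quad\text{for every }x\in S.\tag{10}$$

**Definition 3.** An item $ij$, possibly a dummy, is *lower* if $a_{ij}\le p_i$. Its *release* is $w_{ij}=p_i-a_{ij}$ and its *loss* is $\ell_{ij}=u_i-g_{ij}$.

An item $rj$ is *improving* if its *gain* $e_{rj}=g_{rj}-u_r$ is positive. Its *overflow* is $y_{rj}=a_{rj}-p_r-s$.

A set is *blocked* if it has an improving item. In each blocked set $r$ we fix an item of largest gain, the *peak*, and denote its gain by $E_r$ and its overflow by $\mu_r$. □

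By (9), losses are nonnegative and overflows are positive. In particular, $u_i=\ell_{i0}\ge0$. By Assumption 1, $y_{rj}\le1-s-p_r$. Define

$$G_r(x)=\sum_{j:\ rj\text{ improving}}e_{rj}x_{rj},\qquad L(x)=\sum_{ij\text{ lower}}\ell_{ij}x_{ij}.$$

For $x\in R$ we have $cx\le\lambda+gx$, and therefore

$$cx\le\beta+1+\sum_{r\text{ blocked}}G_r(x)-L(x).\tag{11}$$

It thus suffices to show that the losses outweigh the gains.

For a blocked set $r$, let $\eta_r$ be the least number such that

$$1+e_{rj}-\ell(X)\le\eta_r\bigl(y_{rj}-w(X)\bigr)\tag{12}$$

whenever $rj$ is improving, $X$ is a collection of lower items from distinct sets other than $r$, and $w(X)<y_{rj}$. Taking the peak and $X=\varnothing$ gives

$$\eta_r\mu_r\ge1+E_r,\qquad\text{and hence}\qquad\eta_r>\frac1{1-s}.\tag{13}$$

The next two results show that each blocked set uses up a substantial part of $U$.

**Lemma 1.** *Let $W$ be a cover with $a(W)=1+\mu$ and $g(W)=U-1+\eta\mu$. Then $g(T)\ge\eta\,a(T)$ for every $T\subseteq W$ with $a(T)\ge\mu$.*

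**Proof.** Give the items of $T$ the value $1-\mu/a(T)$ and the other items of $W$ the value 1. This is a point of $S$ of weight 1. By (10), $g(W)-\mu\,g(T)/a(T)\le U-1$. □

**Proposition 2.** *If $r$ is blocked and $r\in H\subseteq M$, then*

$$\sum_{i\in H}u_i\ge1+\eta_r\Bigl(s+\sum_{i\in H}p_i\Bigr).\tag{14}$$

*In particular,*

$$\lambda+\eta_r\le\beta.\tag{15}$$

**Proof.** Choose $rj$ and $X$ for which (12) is an equation, and substitute these items into $P$. The result is a cover $W$ as in Lemma 1, with $\mu=y_{rj}-w(X)$ and $\eta=\eta_r$. Let $T$ consist of the items of $W$ in the sets of $H$, and let $X'=X\cap T$. Since $a(T)\ge a_{rj}\ge\mu$, the lemma gives

$$\sum_{i\in H}u_i+e_{rj}-\ell(X')\ge\eta_r\Bigl(s+\sum_{i\in H}p_i+y_{rj}-w(X')\Bigr).$$

Applying (12) to $X'$ yields (14). For (15), take $H=M$ and use (8). □

We will repeatedly use the Cauchy–Schwarz inequality in the form

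$$\frac At+\frac{A'}{1-t}\ge\bigl(\sqrt A+\sqrt{A'}\bigr)^2,\qquad A,A'\ge0,\quad0<t<1.\tag{16}$$

The following bound is of the kind obtained by rounding the LP optimum, as in Ibaraki (1980). We include it for comparison and do not claim it as new.

**Proposition 3.** $R\subseteq\frac54PS$.

**Proof.** Take $\beta=4$. A blocked set $r$ would have $\lambda+\eta_r>1/s+1/(1-s)\ge4$, contrary to (15). So no set is blocked, and (11) gives $cx\le5$. □

The bound is tight even after the explicit inequalities of de Farias et al. (2002) are added.

**Example 1.** For small $\epsilon>0$, take two sets of three items with

$$a=\bigl(1,\,1-\epsilon,\,\epsilon;\ 1,\,\tfrac12,\,\epsilon\bigr),\qquad c=\bigl(1,\,1-\tfrac\epsilon2,\,\tfrac12;\ \tfrac12+\epsilon,\,\tfrac12,\,2\epsilon\bigr).$$

On $S$ we have $cx\le1+\epsilon$ if $x_{13}>0$, and $cx\le ax+2\epsilon\le1+2\epsilon$ otherwise. The point $\hat x=(\frac14,\frac14,\frac12;\,0,1,0)$ has value $5/4-\epsilon/8$, and $\hat x/(1+2\epsilon)\in R$. We check that $\alpha\hat x\le1+2\epsilon$ for each inequality $\alpha x\le1$ in question. Validity forces $\alpha_{ij}\le1$ for all $ij$.

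An FCI without $x_{22}$ has $\alpha\hat x\le1$. If 22 is in its cover, then $\alpha\hat x\le\frac14+\frac12+\frac14$. If $x_{22}$ is its lifted variable, the cover is $\{13,21\}$ and $\alpha\hat x=1-\epsilon/2$.

The first family of facets lifts FCIs whose cover consists of heaviest items. The only such cover, $\{11,21\}$, has no FCI. The second family lifts FCIs in which all cover items but one are lightest in their sets, and the lifted item is the lightest of the remaining set. There are two such FCIs. For the cover $\{11,23\}$ we have $\alpha_{13}=1-\epsilon$, and the point $x_{13}=x_{22}=1$ gives $\alpha_{22}\le\epsilon$. For the cover $\{13,21\}$ we have $\alpha_{23}=1-\epsilon$, and the points $x_{23}=1$, $x_{1j}=\frac12$ give $\alpha_{1j}\le2\epsilon$.

Hence the ratio tends to $5/4$ as $\epsilon\to0$. □

## 4. The ratio of the truncated cover inequalities.

We now prove that $TC\subseteq\rho\,PS$. We keep the notation of §3, with

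$$\beta=(1+\sqrt3)^2=4+2\sqrt3<8,\qquad\text{so that}\qquad1+1/\beta=\rho .$$

The argument has three parts. First, at most two sets are blocked. Second, truncated cover inequalities bound the gain of a blocked set by a prescribed share of the losses, unless a single item releases much weight at little loss. Third, the shares can be chosen so that no such item exists.

**Proposition 4.** *At most two sets are blocked.*

**Proof.** Otherwise, partition $M$ into three parts, each containing a blocked set. Adding (14) over the parts and using (13) gives

$$U>3+\frac{1+2s}{1-s}=1+\frac3{1-s}.$$

Then $\beta=\lambda+U-1>1/s+3/(1-s)\ge\beta$, by (8) and (16). This is a contradiction. □

Next we rewrite (6) and let its parameter $\nu$ vary continuously.

**Lemma 2.** *Let $r\in M$. For each $i\ne r$, let $q_i$ be the weight of an item of set $i$, possibly the dummy. Suppose that $\tau=1-\sum_{i\ne r}q_i>0$ and $0<\nu\le\max_ja_{rj}-\tau$. Then*

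$$\sum_{j\in N_r}\min\{(a_{rj}-\tau)^+,\nu\}\,x_{rj}\le\tau x_{r0}+\sum_{i\ne r}\Bigl(q_ix_{i0}+\sum_{j\in N_i}\min\{(q_i-a_{ij})^+,\nu\}\,x_{ij}\Bigr)\tag{17}$$

*is implied on $R$ by at most two truncated cover inequalities.*

**Proof.** For $\nu=0$, (17) holds on $R$. Suppose that $\nu=a_{rk}-\tau>0$ for some $k$. The chosen items and $rk$ form a cover of weight $1+\nu$. The coefficients of its inequality (6) are $\tau+\min\{(a_{rj}-\tau)^+,\nu\}$ in set $r$, and $q_i-\min\{(q_i-a_{ij})^+,\nu\}$ in each set $i\ne r$. Substituting $\sum_{j\in N_i}x_{ij}=1-x_{i0}$ turns (6) into (17).

Between two consecutive values of $\nu$ of these kinds, the left side of (17) is affine in $\nu$ and the right side is concave. So (17) follows from the inequalities at the two endpoints. □

The next proposition is the central step. Its proof orders items as in the greedy algorithm for the linear multiple-choice knapsack problem (Sinha and Zoltners 1979, Zemel 1980), after discarding the items of large loss.

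**Proposition 5.** *Let $r$ be blocked, let $0\le\xi\le1$, and put $\Lambda=E_r+\xi$. Then either*

$$G_r(x)\le\frac{E_r}{\Lambda}\,L(x)\qquad\text{for all }x\in TC,\tag{18}$$

*or some lower item of a set other than $r$ has loss $\ell<\Lambda$ and release $w$ satisfying*

$$1-\xi<(1-t)(\eta_rw-\ell)+2t^2w\qquad\text{for all }t\in[0,1].\tag{19}$$

**Proof.** Call an item of a set $i\ne r$ *admissible* if it is the dummy or a lower item with loss less than $\Lambda$. The points $(w_{ij},\ell_{ij})$ of the admissible items of set $i$ include $(0,0)$ and $(p_i,u_i)$. Their lower convex envelope is a nondecreasing function on $[0,p_i]$.

List the edges of all these envelopes in order of their slopes $\sigma_1\le\dots\le\sigma_n$, and put $\sigma_0=0$ and $\sigma_{n+1}=\infty$. Start from the items of $P$ outside set $r$, and let $X_k$ consist of the items reached after traversing the first $k$ edges. For $\sigma_k\le\sigma\le\sigma_{k+1}$, each item of $X_k$ maximizes $\sigma w_{ij}-\ell_{ij}$ over the admissible items of its set.

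Put $Y_k=w(X_k)$, so that $0=Y_0<\dots<Y_n=1-s-p_r$. With $\gamma_k=\sigma_{k+1}-\sigma_k$, the function

$$B(y)=\sum_{k=0}^{n-1}\gamma_k(y-Y_k)^+$$

satisfies $B(Y_k)=\ell(X_k)$. We distinguish two cases, according to whether

$$B(y_{rj})\ge\Lambda\,e_{rj}/E_r\qquad\text{for every improving item }rj.\tag{20}$$

*Case 1: (20) fails for an item $rj$ with overflow $y$ and gain $e$.* We prove the second alternative. Let

$$\kappa=1+e-B(y)>1-\xi e/E_r\ge1-\xi\ge0.$$

Choose $k$ with $Y_{k-1}<y\le Y_k$. Put $\sigma=\sigma_k$, $\mu=y-Y_{k-1}$, $z=Y_k-y$, and $\delta=\mu+z$.

The cover $X_{k-1}\cup\{rj\}$ has weight $1+\mu$ and $g$-value $U-1+\kappa+\sigma\mu$. The pack $X_k\cup\{rj\}$ has weight $1-z$ and $g$-value $U-1+\kappa-\sigma z$. By (12) and (10), respectively,

$$\kappa\le(\eta_r-\sigma)\mu,\qquad\kappa\le(\lambda+\sigma)z.\tag{21}$$

Let $w$ and $\ell$ be the release and loss of the item that enters at step $k$. Then $w\ge\delta$. Also $\ell\le\sigma w$, since this item maximizes $\sigma w_{ij}-\ell_{ij}$.

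If the entering item were a dummy, the leaving item would have weight $\delta\ge\mu$ and $g$-value $\sigma\delta$. Lemma 1, applied to that item in the cover above, would give $\sigma\ge\sigma+\kappa/\mu$, which is false. Hence $\ell<\Lambda$.

Put $A=(\eta_r-\sigma)\delta$ and $A'=(\lambda+\sigma)\delta$. By (21), both are positive and $\kappa/A+\kappa/A'\le1$. By (15), $A+A'\le8w$. Therefore

$$\kappa\le A-\frac{A^2}{A+A'}\le A-\frac{A^2}{8w}\le(1-t)A+2t^2w,$$

where the last step is $(A-4tw)^2\ge0$. Since $A\le(\eta_r-\sigma)w\le\eta_rw-\ell$, we obtain (19).

*Case 2: (20) holds.* We derive (18) by adding inequalities (17). The multipliers $\gamma_k$ must first be reduced, so that the coefficient of $x_{r0}$ does not exceed $u_r$.

Let $\tau_k=1-a(X_k)=p_r+s+Y_k>0$. For $k=0,\dots,n-1$ in turn, let $\gamma'_k$ be the largest number in $[0,\gamma_k]$ with $\sum_{l\le k}\gamma'_l\tau_l\le u_r$. Put $\tilde B(y)=\sum_k\gamma'_k(y-Y_k)^+$.

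We claim that (20) holds with $\tilde B$ in place of $B$. We may assume that $\gamma'_k<\gamma_k$ for some $k$, and we take the first such $k$. Then $\tilde B=B$ on $[0,Y_k]$. With $\Gamma=\sum_l\gamma'_l$, we also have

$$\tilde B(y)=\Gamma(p_r+s+y)-u_r\qquad\text{for }y\ge Y_k .$$

In particular, $u_r+\ell(X_k)=\Gamma\tau_k$. Let $rj$ be improving with $y_{rj}>Y_k$, that is, $a_{rj}>\tau_k$. Setting the variables of $X_k$ to 1 and $x_{rj}=\tau_k/a_{rj}$ gives a point of $S$ of weight 1. By (10), $g_{rj}\tau_k/a_{rj}\le\Gamma\tau_k-1$, and so $g_{rj}\le\Gamma a_{rj}-1$. Hence

$$\tilde B(y_{rj})=\Gamma a_{rj}-u_r\ge1+e_{rj}\ge\Lambda\,e_{rj}/E_r ,$$

which proves the claim.

Applied to the peak, the claim gives $\tilde B(\mu_r)\ge\Lambda$. So there is $\bar y\in(0,\mu_r]$ with $\tilde B(\bar y)=\Lambda$. For each $k$ with $Y_k<\bar y$, take (17) for the items of $X_k$ and $\nu=\bar y-Y_k$. Multiply it by $\gamma'_k$, and add.

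On the left, all coefficients are nonnegative. The coefficient of an improving item is $\min\{\tilde B(y_{rj}),\Lambda\}\ge\Lambda e_{rj}/E_r$. So the left side is at least $(\Lambda/E_r)G_r(x)$.

On the right only lower items occur. It remains to show that each has a coefficient no greater than its loss.

- The coefficient of $x_{r0}$ is at most $\sum_k\gamma'_k\tau_k\le u_r=\ell_{r0}$.
- The coefficient of an inadmissible lower item $ij$, $i\ne r$, is at most $\sum_k\gamma'_k(\bar y-Y_k)^+=\Lambda\le\ell_{ij}$.
- Let $ij$ be admissible, and let $w_i^k$ be the release of the item of $X_k$ in set $i$. The coefficient of $x_{ij}$ is at most $\sum_{k<n}\gamma_k(w_{ij}-w_i^k)^+$.

To bound the last sum, let $\varphi(\sigma)$ be the maximum of $\sigma w_{ij'}-\ell_{ij'}$ over the admissible items $ij'$ of set $i$. Then $\varphi(0)=0$, and $\varphi$ has slope $w_i^k$ on $[\sigma_k,\sigma_{k+1}]$. The indices $k<n$ with $w_i^k<w_{ij}$ form an initial segment $0,\dots,l-1$. So the sum equals $\sigma_lw_{ij}-\varphi(\sigma_l)$, which is at most $\ell_{ij}$. This proves (18). □

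When two sets are blocked, they must share the losses. The following estimates allow us to choose the shares.

**Proposition 6.** *Suppose that sets 1 and 2 are blocked and $\eta_1\ge\eta_2$. Put $\eta=\sqrt{\eta_1\eta_2}$. Then*

(a) $\eta_1(1-s-p_2)\le2$;

(b) $\eta_1p_2\le1-E_2$;

(c) $\eta_1(1-s)+\frac49E_2\le\frac{13}6$;

(d) $\eta\bigl(1-s-(1-v)/\lambda\bigr)\le1+v$ *for all* $v\in[0,1]$.

**Proof.** Add (14) for $r=1$, $H=M\setminus\{2\}$ and for $r=2$, $H=\{2\}$. With (8), this gives

$$\lambda+\eta_1(1-p_2)+\eta_2(s+p_2)\le\beta-1=3+2\sqrt3.\tag{22}$$

Write $E=E_2$ and $f=1-s-p_2$, and put

$$A=\eta_1f,\qquad V=\eta_1(1-s),\qquad Z=(1+E)V/A .$$

Since $f\ge\mu_2$, (13) gives $\eta_2f\ge1+E$. Hence $V\ge A\ge1+E$ and $Z\ge1+E$. Moreover,

$$\eta_1(1-p_2)=A-V+\frac V{1-s},\qquad\eta_2(s+p_2)\ge\frac{(1+E)(1-f)}f=\frac Z{1-s}-1-E .$$

Substituting these and $\lambda\ge1/s$ into (22), and using (16), we obtain

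$$A+Z-E+2\sqrt{V+Z}\le3+2\sqrt3.\tag{23}$$

Thus $A+Z-E$ and $V+Z$ cannot both exceed 3.

If $A>2$, both do. This proves (a), and it shows that $E\le1$.

If (b) fails, then $V>A+1-E\ge2$, so $V+Z>3$. Also $Z>1+E+(1-E^2)/A$, so

$$A+Z-E>3+\frac{(A-1)^2-E^2}{A}\ge3 .$$

This contradiction proves (b).

For (c), note that $A+Z\ge2\sqrt{AZ}=2\sqrt{V(1+E)}$. So (23) implies

$$\psi(V,E):=2\sqrt{V(1+E)}-E+2\sqrt{V+1+E}\le3+2\sqrt3<6.47 .$$

The function $\psi$ is concave, and it is increasing in $V$. Both $\psi(13/6,0)$ and $\psi(31/18,1)$ exceed $6.5$. Hence $\psi>6.5$ whenever $0\le E\le1$ and $V\ge\frac{13}6-\frac49E$. This proves (c).

For (d), observe that (b) and $A\ge1+E$ give $p_2\le f$. So in (22) the coefficient of $\eta_1$ is at least that of $\eta_2$. The two coefficients add up to $1+s$, and $(\eta_1+\eta_2)/2\ge\eta$. Therefore

$$\lambda+(1+s)\eta\le3+2\sqrt3.\tag{24}$$

Both sides of (d) are affine in $v$, so it is enough to check the endpoints. If (d) fails at $v=1$, the left side of (24) exceeds

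$$\frac1s+\frac{2(1+s)}{1-s}=\frac1s+\frac4{1-s}-2\ge7 .$$

If (d) fails at $v=0$, put $t=1/\lambda\le s$. Then $0<1-s-t\le1-2t$, and the left side of (24) exceeds

$$\frac1t+\frac{1+t}{1-2t}=\frac2{2t}+\frac{3/2}{1-2t}-\frac12\ge3+2\sqrt3 .$$

Both estimates use (16), and both contradict (24). □

**Proof of Theorem 1.** The lower bound is Proposition 1. For the upper bound, by (11) it suffices to prove

$$\sum_{r\text{ blocked}}G_r(x)\le L(x)\qquad\text{for all }x\in TC.\tag{25}$$

This is clear if no set is blocked. By Proposition 4, three cases remain. When two sets are blocked, we number them as in Proposition 6.

*Case 1: exactly one set $r$ is blocked.* Apply Proposition 5 with $\xi=0$, so that (18) is (25). Suppose that the second alternative holds. Then $\ell<E_r$, and (19) with $t=1$ gives $w>1/2$.

Substituting this item and the peak into $P$ gives a selection of $g$-value $U+E_r-\ell>U$. By (9) it is a cover, so $w<\mu_r$. By (12), $\eta_r(\mu_r-w)>1$. Using (15) and (8), we get

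$$\frac4\beta\le\frac1\lambda+\frac1{\eta_r}<s+\mu_r-w<\frac12 .$$

This contradicts $\beta<8$.

*Case 2: two sets are blocked and $\mu_1\le1-s-p_1-p_2$.* We first show that

$$\eta_1\mu_k\le2\quad\text{and}\quad\eta_1p_k\le1-E_k,\qquad k=1,2.\tag{26}$$

For $k=2$, use Proposition 6(a) and (b). For $k=1$, part (a) gives $\eta_1(\mu_1+p_1)\le2$, and we use (13). In particular, $E_1,E_2\le1$.

Write $k'=3-k$. Apply Proposition 5 to each $r\in\{1,2\}$ with $\xi=E_{r'}$, so that $\Lambda=E_1+E_2$. The two inequalities (18) add up to (25). Suppose that the second alternative holds for some $r$. By (19) with $t=0$, its item satisfies

$$\ell<E_1+E_2,\qquad\eta_1w-\ell>1-E_{r'}.\tag{27}$$

By (26), $w>p_{r'}$. So the item belongs to neither blocked set.

If $w<\mu_k$ for some $k\in\{1,2\}$, then (12) and (26) give

$$\eta_1w-\ell\le\eta_1\mu_k-1-E_k\le1-E_k.\tag{28}$$

By (27), it follows that $w\ge\mu_{r'}$. Then (13) gives

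$$\eta_1w-\ell>(1+E_{r'})-(E_1+E_2)=1-E_r ,$$

so $w\ge\mu_r$ as well, again by (28).

For each $k$, substituting the item and the peak of set $k$ into $P$ therefore gives a pack with slack $w-\mu_k\le1-s-\mu_k$. By (27) and (10),

$$1-E_{k'}<1+E_k-\ell\le\lambda(1-s-\mu_k).$$

Proposition 6(d) with $v=E_{k'}$ now gives $\eta\mu_k<1+E_{k'}$. Multiplying these inequalities for $k=1,2$, we obtain

$$\eta_1\mu_1\,\eta_2\mu_2<(1+E_1)(1+E_2).$$

This contradicts (13).

*Case 3: two sets are blocked and $\mu_1>1-s-p_1-p_2$.* Put $\Delta=\eta_1(1-s)-1-E_1$, which is nonnegative by (13). We claim that every lower item satisfies

$$\eta_1w-\ell\le\Delta.\tag{29}$$

For an item of set 1, this follows from $w\le p_1\le1-s-\mu_1$ and (13). Every other set $i$ has $p_i<\mu_1$. For $i=2$ this holds by Proposition 6(b) and (13), and for $i>2$ by the hypothesis of the case. So (12) applies to the item and the peak of set 1, and it gives (29).

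Let $\xi=\sqrt{E_1E_2}$. Then $\xi\le\frac34E_1+\frac13E_2$, and Proposition 6(c) gives

$$\xi+\tfrac34\Delta+\tfrac18\le\tfrac34\bigl(\eta_1(1-s)+\tfrac49E_2-1\bigr)+\tfrac18\le1.\tag{30}$$

In particular, $\xi\le1$. Apply Proposition 5 to both blocked sets with this $\xi$. In the second alternative, (19) with $t=1/4$, together with (29) and $w\le1$, would give $1-\xi<\frac34\Delta+\frac18$. This contradicts (30). So (18) holds for both sets. Since

$$\frac{E_1}{E_1+\sqrt{E_1E_2}}+\frac{E_2}{E_2+\sqrt{E_1E_2}}=1,$$

the two inequalities add up to (25). □

## 5. Extensions and further research.

The proof of Theorem 1 names the cuts it uses. They can therefore be generated without solving a separation problem.

**Corollary 2.** *Let the data be rational and satisfy Assumption 1. Given a rational $c\ge0$ and $0<\epsilon<1$, one can find at most $4d$ truncated cover inequalities whose addition to $R$ gives an LP value of at most $(\rho+\epsilon)\max\{cx:x\in S\}$. The time is polynomial in the input size and $1/\epsilon$.*

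**Proof.** We may assume $c\ne0$. Round each $c_{ij}$ up to a multiple of $\epsilon\|c\|_\infty/(2m)$. Every unit vector lies in $S$, so the optimum grows by a factor of at most $1+\epsilon/2$. It thus suffices to attain the ratio $\rho$ for the rounded objective.

Selections now have $O(m^2/\epsilon)$ possible values. The usual dynamic program (see Chandra et al. 1976) finds a lightest selection of each value, both for $M$ and for each $M\setminus\{i\}$. Some optimal solution has at most one fractional variable, so these tables give the optimal value. They then give $\lambda$ and $P$.

In each case of the proof of Theorem 1, the second alternative of Proposition 5 was excluded. Hence (20) holds for every blocked set with the stated values of $\xi$. When two sets are blocked, we try the choices of Cases 2 and 3 and keep one for which $\xi\le1$ and (20) hold in both sets. The numbers $\eta_r$ need not be computed.

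For each blocked set, Proposition 5 adds at most $d$ inequalities (17). By Lemma 2, each comes from at most two truncated cover inequalities. The computations involve only rationals, $\sqrt3$, and one further square root, so they can be done exactly in polynomial time. □

Containment is preserved under intersection, as observed by Bodur et al. (2018). Theorem 1 therefore also applies when cuts are derived row by row.

**Corollary 3.** *Consider (2), (3), and several knapsack constraints, each satisfying Assumption 1. Let $PS_k$ and $TC_k$ be the polytopes of the $k$th constraint. Then $\bigcap_kTC_k\subseteq\rho\bigcap_kPS_k$.* □

For such a system and a nonnegative objective, once the truncated cover inequalities are present, all other inequalities of the individual polytopes $PS_k$ together lower the LP bound by less than 12%.

Two questions remain open. The instance of Proposition 1 needs three sets with more than one item, and we do not know the worst-case ratio when only two sets have more than one item. Also, by Corollary 1, any family of cuts with a ratio below $\rho$ must go beyond both lifted covers and the known pack inequalities. The valid inequality $\sum_{i=1}^3\bigl(hx_{i1}+(1-h)x_{i2}\bigr)\le2-h$ from that instance is a natural starting point for such a family.
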